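# Optimal regret for online classification with non-concave metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online classification in which the learner is scored by a metric of the confusion matrix accumulated over all its predictions. For smooth concave metrics, regret $O(\ln n/n)$ is known to be attainable. This leaves out macro-$F_1$, both in multi-class problems and in multi-label problems with a budget of $k$ labels per instance. We determine the optimal regret for these problems. It is $\Theta(n^{-1/3})$ when the number of rounds $n$ is known. When it is not, the optimal rate is
$$\frac{1}{\ln n\cdot\ln\ln n\cdot\ln\ln\ln n\cdots},$$
where the product runs over all iterated logarithms greater than one. No faster rate is possible, even with constants that depend on the distribution. The algorithm that attains this rate predicts the top $k$ labels under an affine score, and restarts at times drawn by systematic sampling. For general Lipschitz functions of time averages, we show that these two rates occur exactly when the function is not quasi-concave. We also obtain the optimal horizon-free regret for mean-variance bandits.

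## 1 Introduction

A classifier that runs on a stream is often judged by one confusion matrix, to which every prediction contributes. Metrics of this matrix, such as the $F$-measure or the Jaccard index, are not sums of per-round rewards. The value of a prediction therefore depends on the predictions made before and after it.

Kotłowski et al. (2024) analyzed this protocol for i.i.d. data. Their algorithm does not need to know the number of rounds. Up to the error in the estimated label probabilities, it comes within $O(\ln n/n)$ of the best classifier whenever the metric is concave and smooth. Macro-$F_1$ is not concave. If the labels can be predicted independently, it splits into binary problems that can be treated separately. This is no longer possible when exactly one class, or exactly $k$ labels, must be predicted. To our knowledge, the attainable regret in this case has remained open.

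A small example shows the difficulty. Take two labels and $k=1$. A quarter of the instances clearly carry the first label, a quarter clearly carry the second, and the rest carry neither. If label $j$ receives a fraction $v_j$ of the blank instances, its $F_1$ score is $1/(1+v_j)$. Giving all blank instances to one label yields macro-$F_1$ equal to $3/4$, whereas an even split yields $2/3$. A slight change in the label frequencies decides which label should receive them. A learner that discovers a wrong choice can reverse it, but its running score then passes through the even split.

In this paper, we determine what this costs. Define
$$\Lambda(s)=1\quad(1\le s\le e),\qquad \Lambda(s)=\ln s\cdot\Lambda(\ln s)\quad(s>e),\tag{1}$$
so that $\Lambda(n)=\ln n\cdot\ln\ln n\cdots$. For macro-$F_\beta$ and macro-Jaccard at $k$, the minimax regret is $\Theta(n^{-1/3})$ if $n$ is known. For a learner that does not know $n$, the optimal rate is $1/\Lambda(n)$. In particular, every such learner fails to converge at any polynomial rate on some fixed distribution, even when it is given the true label probabilities. Our upper bounds hold for all Lipschitz metrics, and the leading constant of the horizon-free bound is the best possible in this generality.

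We build on the batch analysis of Schultheis et al. (2024). They replace the search over budgeted classifiers by a search over the compact convex set of feasible confusion tensors, on which every linear objective is maximized by a top-$k$ rule with affine scores. We use the same set as the state space of the online problem. Up to sampling noise, the running confusion tensor stays in this set and moves with speed $O(1/t)$, so travel between two separated optima takes a fixed amount of logarithmic time. This gives the lower bounds. Conversely, top-$k$ rules can steer the tensor to any feasible target, and it only remains to decide when to change the target. Schultheis et al. use Madow's systematic sampling to choose labels. Applied to time, it gives an optimal schedule.

## 2 Related work

In the batch setting, consistent methods for confusion-matrix metrics are known for binary (Koyejo et al., 2014), multi-class (Narasimhan et al., 2015b), and budgeted multi-label classification (Schultheis et al., 2024). Mohri and Zhong (2026) give surrogate losses for linear-fractional multi-label metrics. Narasimhan et al. (2015a) give stochastic methods for concave and pseudo-linear metrics. All these works evaluate a final classifier. The accumulated predictions are evaluated by Busa-Fekete et al. (2015), for the binary $F$-measure, and by Kotłowski et al. (2024), whose protocol we adopt.

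Concave functions of time averages are also studied in bandits and online allocation (Agrawal and Devanur, 2014; 2015; Balseiro et al., 2021). For non-concave functions, Neely (2010) obtains local optimality guarantees.

The closest non-concave results concern mean-variance bandits. Sani et al. (2012) obtain regret $O(n^{-1/3})$ by exploring for a time tuned to the horizon and then committing, and Vakili and Zhao (2016) prove a matching lower bound. Our known-horizon bounds use the same mechanism. The horizon-free rate appears to be new in that model too. Blackwell (1956) already observed that knowing the horizon can matter when the target of a repeated game is not convex.

Several of our tools are classical. The steering step is Blackwell's approachability strategy, which here is also an online Frank-Wolfe step. Random offsets are standard in geometric restart schedules (Chrobak and Kenyon-Mathieu, 2006), and our schedule is a systematic sample in the sense of Madow (1949). Expressions involving all iterated logarithms are familiar from universal codes and unbounded search (Elias, 1975; Bentley and Yao, 1976).

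## 3 Problem statement

Examples $(x_t,y_t)$ are drawn i.i.d. from an unknown distribution $P$. In round $t$, the learner sees $x_t$, chooses a possibly random prediction $\hat y_t$ from a finite set $\mathcal A$, and then sees $y_t$. The outcome $z_t=z(y_t,\hat y_t)$ lies in a compact convex set $\mathcal D\subset\mathbb R^d$. After $n$ rounds the score is $\Psi(\widehat C_n)$, where $\widehat C_n=\frac1n\sum_{t\le n}z_t$. The metric $\Psi$ is known, bounded and upper semicontinuous. All maximizers below are chosen measurably.

A classifier $h$ maps instances to distributions on $\mathcal A$. Write
$$c(x,\hat y)=\mathbb E[z(y,\hat y)\mid x],\qquad C(h)=\mathbb E_x\,\mathbb E_{\hat y\sim h(x)}\,c(x,\hat y).$$
The map $h\mapsto C(h)$ is affine. Its range, the *feasible set* $\mathcal C_P$, is convex and compact (Aumann, 1965; Schultheis et al., 2024, Appendix C). Maximizing separately for each $x$ gives
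$$\max_{C\in\mathcal C_P}G\cdot C=\mathbb E_x\max_{\hat y\in\mathcal A}G\cdot c(x,\hat y)\qquad(G\in\mathbb R^d).\tag{2}$$
Put $\Psi^\star=\max_{\mathcal C_P}\Psi$ and $\Delta\Psi(h)=\Psi^\star-\Psi(C(h))$. The *regret* of a learner is
$$R_n(P)=\Psi^\star-\mathbb E\,\Psi(\widehat C_n).$$
A learner is *anytime* if it does not depend on $n$.

In classification at $k$, we have $y\in\{0,1\}^m$, and $\mathcal A$ consists of the binary vectors with $k$ ones, where $1\le k<m$. The outcome is an $m\times2\times2$ tensor whose $j$-th slice has a single one, at position $(y_j,\hat y_j)$. Then $c(x,\cdot)$ is determined by the marginals $\eta(x)=\mathbb E[y\mid x]$. Likewise, $h(x)$ matters only through its mean, which lies in $\Delta_m^k=\{v\in[0,1]^m:\sum_jv_j=k\}$, so we identify the two. By Theorem 4.1 of Schultheis et al. (2024), the inner maximum in (2) is attained at
$$\operatorname{top}_k(a\odot\eta(x)+b),\qquad a_j=G^j_{00}+G^j_{11}-G^j_{01}-G^j_{10},\quad b_j=G^j_{01}-G^j_{00}.\tag{3}$$
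Multi-class classification is the case in which $k=1$ and exactly one label is relevant.

Our main examples are the macro-averages
$$\Psi(C)=\frac1m\sum_{j=1}^m\psi(C^j),\qquad \psi=\frac{\mathrm{tp}}{\mathrm{tp}+\lambda\,\mathrm{fp}+\mu\,\mathrm{fn}},\qquad\lambda,\mu>0,\tag{4}$$
with $0/0=1$. They include $F_1$ ($\lambda=\mu=\frac12$), the other $F_\beta$ scores ($\lambda+\mu=1$), and the Jaccard index ($\lambda=\mu=1$).

Fix a norm $\|\cdot\|$ on $\mathbb R^d$. Let $D$ be the diameter of $\mathcal D$ in this norm, and $D_2$ its Euclidean diameter. Throughout, we consider classes $\mathcal P$ of distributions that satisfy the following condition, a version of the one used by Dembczyński et al. (2017).

**Assumption 3.1.** There is $L$ such that $|\Psi(C)-\Psi(C')|\le L\|C-C'\|$ for all $P\in\mathcal P$, $C\in\mathcal C_P$ and $C'\in\mathcal D$.

The metrics (4) satisfy it when all label priors are at least some $p_0>0$. Indeed, let $B$ and $B'$ be the denominators of $\psi$ at $C^j$ and $C'^j$. Then $B\ge\min\{1,\mu\}p_0$ and $\psi'\in[0,1]$, while
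$$\psi-\psi'=\frac{\mathrm{tp}-\mathrm{tp}'-\psi'(B-B')}{B}.$$

As in Kotłowski et al. (2024), the learner has access to a probability estimator.

**Assumption 3.2.** In round $t$, the learner receives estimates $\hat c_t(\hat y)\in\mathcal D$, $\hat y\in\mathcal A$, which are functions of $x_t$ and the earlier examples. For some $\kappa\ge0$ and $\alpha\in(0,\frac12]$, the error $e_t=\max_{\hat y}\|\hat c_t(\hat y)-c(x_t,\hat y)\|_2$ satisfies $\mathbb E e_t\le\kappa t^{-\alpha}$.

In classification, $e_t=\sqrt2\,\|\hat\eta_t(x_t)-\eta(x_t)\|_2$. We call the estimates *exact* if $\kappa=0$, and then take $\alpha=\frac12$. Constants in $O(\cdot)$ may depend on the fixed parameters of the problem, including $m$, but not on $P$.

## 4 The optimal regret

Our main result is the following.

**Theorem 4.1.** Let $\Psi$ be as in (4), let $0<p_0\le k/(2m)$, and let $\mathcal P$ consist of the distributions whose label priors are all at least $p_0$. Suppose that the estimates are exact.

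1. With a known horizon, the smallest attainable value of $\sup_{P\in\mathcal P}R_n(P)$ is $\Theta(n^{-1/3})$.
2. Some anytime learner has $\sup_{P\in\mathcal P}R_n(P)=O(1/\Lambda(n))$. Conversely, there is $\varepsilon>0$ such that every anytime learner has $\limsup_n\Lambda(n)\sup_{P\in\mathcal P}R_n(P)\ge\varepsilon$.
3. For every anytime learner and every positive sequence $r_n=o(1/\Lambda(n))$, there is a single $P\in\mathcal P$ with $\limsup_nR_n(P)/r_n=\infty$.

The same statements hold in multi-class classification if $\lambda(m-1)>\mu$. This includes macro-$F_1$ and macro-Jaccard for every $m\ge3$.

The upper limit in part 2 cannot be replaced by a lower limit, because an anytime learner can prepare for a sparse sequence of horizons. The upper bounds are proved in Section 5. For the lower bounds, we isolate the relevant feature of the introductory example. Let $g(v)=\min\{v,1-v\}$.

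**Definition 4.2 (Fork).** A *fork* with $N\ge2$ prongs and depth $\gamma>0$ consists of a distribution $P_0$, distributions $P_{i,\delta}$ for $i\in[N]$ and $0<\delta\le\delta_0$, and affine maps $\pi_1,\dots,\pi_N$ from classifiers to $[0,1]$ that sum to one. We require, for some $K,\gamma'>0$, that:

1. the estimates given to the learner, if any, are the same function of the data under all these distributions;
2. $\mathrm{KL}(P_{i,\delta}\,\|\,P_0)\le K\delta^2$;
3. under $P_{i,\delta}$, every classifier satisfies
$$\Delta\Psi(h)\ge\max\{\gamma\,g(\pi_i(h)),\ \gamma'\delta\,(1-\pi_i(h))\}.\tag{5}$$

A class *contains* the fork if it contains all the $P_{i,\delta}$.

Here $\pi_i(h)$ measures how far $h$ is committed to option $i$. The first term in (5) charges for partial commitment, and the second for a wrong choice.

**Theorem 4.3.** Suppose that $\mathcal P$ contains a fork with $N$ prongs and depth $\gamma$.

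1. Every learner has $\sup_{P\in\mathcal P}R_n(P)=\Omega(n^{-1/3})$.
2. Let $0<\varepsilon<(1-\frac1N)\gamma\ln2$. For all sufficiently large $T$, every anytime learner has $\sup_{P\in\mathcal P}R_n(P)>\varepsilon/\Lambda(n)$ for some $n\in(T,\lceil e^T\rceil]$.

*Proof (sketch, full proof in Appendix B).* Up to $O(n^{-1/2})$, the regret equals that of the average of the classifiers used so far. Take $\delta=T^{-2/3}$. At time $T$, the learner cannot yet identify the right prong. By time $e^T$ it must be committed to that prong, since the allowed regret is then much smaller than $\delta$. Moving the average there makes $\sum_nR_n/n$ over the intervening rounds at least a constant. On the other hand, $\int_T^{e^T}\frac{ds}{s\Lambda(s)}=1$ for every $T\ge1$. ∎

Part 3 of Theorem 4.1 needs more than one fork. We show that forks are dense in a suitable family, and then apply Baire's theorem.

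**Lemma 4.4.** In each setting of Theorem 4.1, there is a nonempty family $\mathcal P_0\subset\mathcal P$ whose members share the conditional law of $y$ given $x$. It is complete in total variation distance, and each of its nonempty open subsets contains a fork.

*Proof (sketch, full proof in Appendix C).* Add a rare instance whose labels are all unlikely. The budget forces $k$ labels onto it, and the metric is strictly convex in how they are assigned. Its marginals can be tuned so that two different assignments are exactly tied. ∎

## 5 Optimal algorithms

Both of our learners use one routine. It estimates the feasible set, picks the best point of the estimate, and steers towards that point.

> **Algorithm 1.** $\mathrm{Commit}(\tau)$, started after round $\tau$
>
> 1. Form $\widehat{\mathcal C}_\tau=\frac1\tau\sum_{t\le\tau}\operatorname{conv}\{\hat c_t(\hat y):\hat y\in\mathcal A\}$.
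> 2. Choose a target $B\in\arg\max_{\widehat{\mathcal C}_\tau}\Psi$, and set $G_\tau=0$.
> 3. For $t=\tau+1,\tau+2,\dots$, predict $\hat y_t\in\arg\max_{\hat y}G_{t-1}\cdot\hat c_t(\hat y)$ and set $G_t=G_{t-1}+B-z_t$.

In classification, step 3 is the top-$k$ rule (3) and takes $O(m)$ time. Step 2 is a global non-concave maximization, which we do not claim to be efficient for large $m$.

**Lemma 5.1.** Under Assumptions 3.1 and 3.2, there is a constant $A$ with the following property. For each $P\in\mathcal P$ and $\tau\ge1$, there is a random $C_\tau\in\mathcal C_P$ such that the outcomes of $\mathrm{Commit}(\tau)$ satisfy, for all $n\ge\tau$,
$$\mathbb E[\Psi^\star-\Psi(C_\tau)]\le A\tau^{-\alpha},\qquad \mathbb E\Big\|\sum_{t=\tau+1}^n(z_t-C_\tau)\Big\|\le A\,n\,\tau^{-\alpha}.\tag{6}$$

A target chosen at time $\tau$ is accurate enough for a logarithmic guarantee until a time that is exponential in a power of $\tau$. Restarts can therefore be very rare. However, a restart at time $\tau$ may cause constant regret at times comparable to $\tau$, so no fixed time should be likely to lie close to one.

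> **Algorithm 2.** Anytime learner with parameter $p=2/\alpha$
>
> 1. Draw $U$ uniformly from $[0,1)$. Set $\sigma_0=U$ and $\sigma_i=\exp(\sigma_{i-1})$ for $i\ge1$.
> 2. Set $\tau_i=\lceil\sigma_i^{\,p}\rceil$ for $i\ge1$. Predict arbitrarily up to round $\tau_1$.
> 3. In rounds $\tau_i+1,\dots,\tau_{i+1}$, run $\mathrm{Commit}(\tau_i)$.

With $\Pi(s)=\int_1^s\frac{dr}{r\Lambda(r)}$, we have $\Pi(\sigma_i)=U+i-1$. Thus the points $\sigma_i$ form Madow's systematic sample for the intensity $1/(s\Lambda(s))$. Only $O(\log^*n)$ targets are computed in the first $n$ rounds.

**Theorem 5.2.** Suppose that Assumption 3.1 holds. Let $\mathrm{Commit}$ be any routine that satisfies (6) whatever was predicted before it started.

1. Predicting arbitrarily up to round $\tau=\lceil n^{1/(1+\alpha)}\rceil$ and then running $\mathrm{Commit}(\tau)$ gives $\sup_{P\in\mathcal P}R_n(P)=O(n^{-\alpha/(1+\alpha)})$.
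2. Algorithm 2 satisfies
$$\sup_{P\in\mathcal P}R_n(P)\le\frac{LD\ln2+o(1)}{\Lambda(n)}.$$

Both results are proved in Appendix D. With $\alpha=\frac12$, they give the upper bounds of Theorem 4.1. In part 2, any polynomial rate of probability estimation gives the same leading term as exact probabilities.

## 6 Beyond macro-averages

To see which property of the metric causes the slow rate, consider the *menu problem*, the unconstrained form of the model of Agrawal and Devanur (2015). Here $x=y$ is a list of $|\mathcal A|\ge2$ points of $\mathcal D$, and the outcome is the point that the learner selects. The class $\mathcal P$ consists of all distributions of menus. Recall that $\Psi$ is *quasi-concave* if all its superlevel sets are convex.

**Theorem 6.1.**

1. In any problem of Section 3 with exact estimates and quasi-concave $\Psi$, some anytime learner has $\sup_PR_n(P)=O(\sqrt{\ln n/n})$.
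2. If $\Psi$ is Lipschitz on $\mathcal D$ and not quasi-concave, then parts 1 and 2 of Theorem 4.1 hold for the menu problem.
3. The constant $\ln2$ in Theorem 5.2 cannot be replaced by a smaller one.

The binary measure $\psi$ in (4) is quasi-concave. Without a budget, part 1 can be applied to each label separately, and macro-$F_1$ has polynomially small anytime regret. The slow rate in Theorem 4.1 is therefore caused by the budget.

Our arguments also apply under bandit feedback. In the mean-variance problem of Sani et al. (2012), the learner pulls one of $|\mathcal A|\ge2$ arms and sees only its reward $r\in[0,1]$. Its score is $\rho$ times the empirical mean of the collected rewards, minus their empirical variance, where $\rho>0$ is fixed. This corresponds to $z=(r,r^2)$ and $\Psi(C)=\rho C_1-C_2+C_1^2$.

**Theorem 6.2.** Part 2 of Theorem 4.1 holds for mean-variance bandits, with $\mathcal P$ the class of all reward distributions.

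Both theorems are proved in Appendix E.

## 7 Conclusions

We have determined the dependence on $n$ of the optimal online regret for macro-$F_\beta$ and macro-Jaccard under a prediction budget. Knowing the horizon changes the rate from $1/\Lambda(n)$ to $n^{-1/3}$, so no doubling argument can remove the need for it. In the menu problem, the same gap occurs for every Lipschitz objective that is not quasi-concave. We have not optimized the dependence on $m$ and $k$, or the logarithmic factor in the quasi-concave case.

## A The restart schedule

**Lemma A.1.**

1. The function $\Lambda$ is continuous and nondecreasing, and $\Lambda(s)/(\ln s)^2$ is nonincreasing on $[e,\infty)$. For $s\ge e^e$, we have $\ln s\le\Lambda(s)\le\ln s\,(\ln\ln s)^2$.
2. For every $T\ge1$, $\int_T^{e^T}\frac{ds}{s\Lambda(s)}=1$.
3. For every measurable $f\ge0$, $\mathbb E\sum_{i\ge1}f(\sigma_i)=\int_1^\infty\frac{f(s)}{s\Lambda(s)}\,ds$.

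*Proof.* Let $I_1=[1,e]$ and $I_{i+1}=\exp(I_i)$. Continuity and monotonicity follow from (1) by induction over these intervals.

We also show by induction that $\Lambda(s)/s$ is nonincreasing. It equals $1/s$ on $I_1$ and $\ln s/s$ on $I_2$. On later intervals it is the product of $\Lambda(\ln s)/\ln s$ and $(\ln s)^2/s$, and the second factor decreases because $s>e^2$. It follows that $\Lambda(s)/(\ln s)^2=\Lambda(\ln s)/\ln s$ is nonincreasing on $[e,\infty)$, and so at most one there. Applying this bound at $\ln s$ completes part 1.

The integral in part 2 equals one at $T=1$. Its derivative in $T$ is $1/\Lambda(e^T)-1/(T\Lambda(T))=0$.

Finally, $\sigma_1=e^U$ has density $1/s$ on $I_1$. If $\sigma_i$ has density $1/(s\Lambda(s))$ on $I_i$, then $e^{\sigma_i}$ has density $1/(s\ln s\,\Lambda(\ln s))=1/(s\Lambda(s))$ on $I_{i+1}$. Summing over $i$ proves part 3. ∎

Both the upper and the lower bound use the function
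$$H(\phi)=\int_0^\phi\frac{g(v)}v\,dv,\qquad0\le\phi\le1.$$
Its derivative $\min\{1,(1-\phi)/\phi\}$ is nonnegative and nonincreasing. So $H$ is concave and nondecreasing, with
$$H(1)=\ln2,\qquad\phi\ln2\le H(\phi)\le\phi.\tag{7}$$

## B Lower bounds from forks

Let $\mathcal F_t$ be generated by the first $t$ examples and all the internal randomness of the learner. Given $\mathcal F_{t-1}$, the prediction in round $t$ is a function of $x_t$. Call this classifier $h_t$, and put $\bar h_n=\frac1n\sum_{t\le n}h_t$.

**Lemma B.1.** Every learner satisfies $\mathbb E\|\widehat C_n-C(\bar h_n)\|_2\le D_2/\sqrt n$. Consequently, $|R_n(P)-\mathbb E\,\Delta\Psi(\bar h_n)|=O(n^{-1/2})$.

*Proof.* We have $\mathbb E[z_t\mid\mathcal F_{t-1}]=C(h_t)$, and $C$ is affine. Hence $n(\widehat C_n-C(\bar h_n))$ is a sum of $n$ martingale differences of norm at most $D_2$. Its expected squared norm is at most $nD_2^2$. The second claim follows from Assumption 3.1, since $C(\bar h_n)$ is feasible. ∎

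*Proof of Theorem 4.3.* Fix the learner and a time $T$. Since the $\pi_i$ sum to one, some $i$ has $\mathbb E_{P_0}\pi_i(\bar h_T)\le1/N$. Put $\phi_t=1-\pi_i(\bar h_t)$. As $\pi_i$ is affine,
$$t\phi_t=\sum_{s\le t}\big(1-\pi_i(h_s)\big)\quad\text{is nondecreasing in }t.\tag{8}$$
All further expectations are under $P_{i,\delta}$. By Pinsker's inequality, the laws of the first $T$ examples under $P_{i,\delta}$ and $P_0$ are within $\delta\sqrt{KT/2}$ in total variation. By condition 1 of Definition 4.2, $\phi_T$ is the same function of these examples and of the internal randomness in both cases. Hence
$$\mathbb E\phi_T\ge1-\tfrac1N-\delta\sqrt{KT/2}.\tag{9}$$

*Part 1.* For large $n$, take $\delta=n^{-1/3}$ and $T=\lfloor n^{2/3}/(8K)\rfloor$. Then $\mathbb E\phi_T\ge\frac14$. If $\phi_n\le\frac12$, then (5) and (8) give $\Delta\Psi(\bar h_n)\ge\gamma\phi_n\ge\gamma T\phi_T/n$. Otherwise, (5) gives $\Delta\Psi(\bar h_n)\ge\gamma'\delta/2\ge\gamma'\delta\phi_T/2$. Thus
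$$\mathbb E\,\Delta\Psi(\bar h_n)\ge\tfrac14\min\{\gamma T/n,\ \gamma'\delta/2\}=\Omega(n^{-1/3}),$$
and Lemma B.1 gives the claim.

*Part 2.* Take $\delta=T^{-2/3}$ and $M=\lceil e^T\rceil$. Suppose that $\sup_PR_t(P)\le\varepsilon/\Lambda(t)$ for all $t\in(T,M]$. By Lemma B.1, for these $t$,
$$u_t:=\mathbb E\,\Delta\Psi(\bar h_t)\le\varepsilon/\Lambda(t)+O(t^{-1/2}).$$
By (8), $\phi_{t-1}-\phi_t\le\phi_t/(t-1)$. Since $H$ is concave and nondecreasing,
$$H(\phi_{t-1})-H(\phi_t)\le H'(\phi_t)(\phi_{t-1}-\phi_t)\le\frac{g(\phi_t)}{t-1}.$$
Sum over $t$, take expectations, and use (5) and (7). This gives
$$\ln2\cdot\mathbb E\phi_T\le\mathbb E\phi_M+\frac1\gamma\sum_{t=T+1}^M\frac{u_t}{t-1}.\tag{10}$$

Now let $T\to\infty$. By (9), $\mathbb E\phi_T\ge1-\frac1N-o(1)$. By (5) and $\Lambda(M)\ge T$, we have $\mathbb E\phi_M\le u_M/(\gamma'\delta)=O(T^{-1/3})$. By Lemma A.1,
$$\sum_{t=T+1}^M\frac{u_t}{t-1}\le\varepsilon\Big(1+\frac1T\Big)\int_T^M\frac{ds}{s\Lambda(s)}+O(T^{-1/2})=\varepsilon+o(1).$$
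None of these error terms depends on the learner. For large $T$, (10) contradicts the choice of $\varepsilon$. ∎

## C Forks for macro-at-$k$ metrics

### C.1 The family of distributions

Fix $\theta\in(0,\frac\lambda{\lambda+\mu})$. In the multi-class case take $\theta=1/m$, which is allowed because $\lambda(m-1)>\mu$. Define
$$\eta^s=\Big(\theta+s,\ \theta-\frac s{m-1},\ \dots,\ \theta-\frac s{m-1}\Big),\qquad|s|\le s_0.$$
Here $s_0>0$ is so small that all entries lie in $(0,\bar\theta]$ for some $\bar\theta<\frac\lambda{\lambda+\mu}$.

There are two kinds of instances.

- A *clear* instance is a $k$-subset of $[m]$, and its relevant labels are exactly that subset.
- An *ambiguous* instance is a number $s\in[-s_0,s_0]$, and its labels are independent with marginals $\eta^s$. In the multi-class case, one label is drawn from $\eta^s$ instead.

Let $P_{\rm cl}$ be uniform on the clear instances. For a small constant $w_0\in(0,\frac12]$, fixed below, let $\mathcal P_0$ consist of the mixtures
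$$P_Q=(1-w_0)P_{\rm cl}+w_0Q,$$
where $Q$ is any probability measure on $[-s_0,s_0]$. This family is complete in total variation, and all its priors are at least $k/(2m)$.

Correcting a classifier on the clear instances turns false negatives into true positives and false positives into true negatives. This does not decrease $\Psi$, and it will not change the maps $\pi_i$ defined below. We may therefore consider only classifiers that are correct on clear instances.

Their tensors lie within $O(w_0)$ of the tensor $C^\circ$ that has $\mathrm{tp}=k/m$ and $\mathrm{fp}=\mathrm{fn}=0$ for every label. In this appendix, the constants in $O(\cdot)$ depend only on $m,k,\lambda,\mu,\theta,\bar\theta,s_0$.

### C.2 Proof of Lemma 4.4

Fix $Q$ and $w\in(0,w_0)$. We construct a fork from distributions of the form
$$(1-w_0)P_{\rm cl}+(w_0-w)Q+w\nu.\tag{11}$$
They belong to $\mathcal P_0$ and are within $w$ of $P_Q$. As $Q$ and $w$ are arbitrary, this proves the lemma.

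*Step 1: one additional instance.* Let $\mathcal R$ be the set of possible contributions of the first two terms of (11) to the confusion tensor. For $v\in\Delta_m^k$, let $c(s,v)$ be the expected outcome when the label marginals are $\eta^s$ and the prediction marginals are $v$. Define
$$\Phi(R,s,v)=\Psi\big(R+w\,c(s,v)\big),\qquad R\in\mathcal R.$$

The metric is smooth near $C^\circ$. At $C^\circ$, its derivatives with respect to each $\mathrm{tp}$, $\mathrm{tn}$, $\mathrm{fp}$, $\mathrm{fn}$ are $0$, $0$, $-\lambda/k$, $-\mu/k$. Using $\sum_jv_j=k$ and $\sum_j\eta_j^s=m\theta$, we get
$$\nabla\Psi(C^\circ)\cdot c(s,v)=\text{const}+J\,s\,\Big(v_1-\frac km\Big),\qquad J=\frac{(\lambda+\mu)m}{k(m-1)}>0.$$
At all tensors under consideration, the gradient is $\nabla\Psi(C^\circ)+O(w_0)$. Therefore, uniformly in $R,s,v,v'$,
$$\partial_s\Phi(R,s,v)=wJ\Big(v_1-\frac km\Big)+O(ww_0),\qquad|\Phi(R,0,v)-\Phi(R,0,v')|=O(ww_0).\tag{12}$$

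The function $\Phi$ is the average of $m$ terms, and the $j$-th depends on $v$ only through $v_j$. Write $\eta=\eta_j^s$. As functions of $v_j$, the numerator of this term has slope $w\eta$, and its denominator $B$ has slope $w\beta$, where $\beta=\eta+\lambda-(\lambda+\mu)\eta$. Hence
$$\frac{\partial^2\psi}{\partial v_j^2}=\frac{2w^2\beta(\beta\psi-\eta)}{B^2}.$$
We have $\beta-\eta\ge\lambda-(\lambda+\mu)\bar\theta>0$ and $\psi=1-O(w_0)$. So for small $w_0$, there is a constant $\xi>0$ with $\partial^2\Phi/\partial v_j^2\ge2\xi w^2$ for all $j$ and all $v_j\in[0,1]$.

Let $V_1(s)$ be the supremum of $\Phi(R,s,\hat y)$ over $R\in\mathcal R$ and $\hat y\in\mathcal A$ with $\hat y_1=1$. Define $V_2(s)$ in the same way with $\hat y_1=0$. Compare each term of $\Phi$ with its chord, and write $v$ as the mean of a random $\hat y\in\mathcal A$. This gives
$$\Phi(R,s,v)\le v_1V_1(s)+(1-v_1)V_2(s)-\xi w^2\sum_jv_j(1-v_j).\tag{13}$$

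*Step 2: an exact tie.* The first estimate in (12) is uniform, so it also bounds the increments of the suprema. For small $w_0$, the function $V_1-V_2$ is therefore continuous and increases at rate at least $wJ/2$. The second estimate gives $|V_1(0)-V_2(0)|=O(ww_0)$. Hence $V_1(s^*)=V_2(s^*)$ at some $s^*$ with $|s^*|=O(w_0)$.

We now fix $w_0$ so that all the above holds and $|s^*|\le s_0/2$. This choice does not depend on $Q$ or $w$.

*Step 3: breaking the tie.* Take a small $\epsilon\in(0,s_0/2)$ such that neither of the points $s^*\pm\epsilon$ is an atom of $Q$. For $|\zeta|\le\frac12$, let $\nu$ give them masses $(1\pm\zeta)/2$. Its mean is $\bar s=s^*+\zeta\epsilon$. Let $P_0$, $P_{1,\delta}$ and $P_{2,\delta}$ be the distributions (11) with $\zeta=0$, $\delta$ and $-\delta$. Set
$$\pi_1(h)=\tfrac12\big(h_1(s^*+\epsilon)+h_1(s^*-\epsilon)\big),\qquad\pi_2=1-\pi_1,$$
where $h_j$ is the probability of predicting label $j$. Conditions 1 and 2 of Definition 4.2 hold with $K=1$, the latter because KL divergence is at most $\chi^2$ divergence.

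Fix $h$ and put $v=\mathbb E_{s\sim\nu}h(s)$. In slice $j$, each entry of $\mathbb E_\nu c(s,h(s))$ differs from that of $c(\bar s,v)$ by $\pm\operatorname{Cov}_\nu(\eta_j^s,h_j(s))$. Since $h_j\in[0,1]$,
$$|\operatorname{Cov}_\nu(\eta_j^s,h_j(s))|\le2\epsilon\,\mathbb E_\nu|h_j(s)-v_j|\le4\epsilon\,v_j(1-v_j).$$
Thus, for some $R\in\mathcal R$,
$$\Psi(C(h))\le\Phi(R,\bar s,v)+O(w\epsilon)\sum_jv_j(1-v_j).$$
Choose $\epsilon$ so small that the coefficient $O(w\epsilon)$ is at most $\xi w^2/2$. Then (13) yields
$$\Psi(C(h))\le v_1V_1(\bar s)+(1-v_1)V_2(\bar s)-\tfrac12\xi w^2v_1(1-v_1).$$

The two new points have $Q$-measure zero, so predictions on them can be chosen independently of $R$. Using the same prediction on both shows that $\Psi^\star\ge\max\{V_1(\bar s),V_2(\bar s)\}$. Under $P_{1,\delta}$, Step 2 now gives
$$\Delta\Psi(h)\ge\tfrac12wJ\epsilon\,\delta\,(1-v_1)+\tfrac12\xi w^2v_1(1-v_1).$$
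Under $P_{2,\delta}$, the same bound holds with $v_1$ and $1-v_1$ exchanged. Both masses of $\nu$ are at least $\frac14$, so $v_1\ge\pi_1(h)/2$ and $1-v_1\ge\pi_2(h)/2$. This proves (5), with $\gamma=\xi w^2/16$ and $\gamma'=wJ\epsilon/4$. ∎

### C.3 Proof of the lower bounds in Theorem 4.1

The lower bounds in parts 1 and 2 follow from Lemma 4.4 and Theorem 4.3.

For part 3, fix the learner. For each $n$, the map $P\mapsto R_n(P)$ is continuous on $\mathcal P_0$. Indeed, $\mathbb E\Psi(\widehat C_n)$ is the expectation of a fixed bounded function of $n$ examples. Moreover, $C(h)$ is Lipschitz in $P$ uniformly in $h$, so $\Psi^\star$ is continuous by Assumption 3.1. The sets
$$\mathcal S_\ell=\{P\in\mathcal P_0:R_n(P)\le\ell\,r_n\text{ for all }n\},\qquad\ell\in\mathbb N,$$
are therefore closed.

Since $r_n\Lambda(n)\to0$, Theorem 4.3 shows that no $\mathcal S_\ell$ contains a fork. By Lemma 4.4, each has empty interior. By Baire's theorem, some $P\in\mathcal P_0$ lies in none of them. For this $P$, the sequence $R_n(P)/r_n$ is unbounded above. ∎

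## D Regret of the algorithms

### D.1 Estimating the feasible set

Let $\omega_\tau$ be the Euclidean Hausdorff distance between $\widehat{\mathcal C}_\tau$ and $\mathcal C_P$.

**Lemma D.1.** For an absolute constant $K_0$,
$$\mathbb E\,\omega_\tau\le K_0D_2\sqrt{d/\tau}+\frac1\tau\sum_{t\le\tau}\mathbb Ee_t.$$

*Proof.* Translate so that $0\in\mathcal D$, and put $f_G(x)=\max_{\hat y}G\cdot c(x,\hat y)$. The Hausdorff distance between compact convex sets is the largest difference of their support functions on the unit ball. By (2),
$$\omega_\tau\le\frac1\tau\sum_{t\le\tau}e_t+\sup_{\|G\|_2\le1}\Big|\frac1\tau\sum_{t\le\tau}f_G(x_t)-\mathbb Ef_G\Big|.$$
We have $f_0=0$ and $|f_G-f_{G'}|\le D_2\|G-G'\|_2$. By Hoeffding's lemma, the process inside the supremum has sub-Gaussian increments with parameter $D_2\|G-G'\|_2/\sqrt\tau$. The unit ball has an $r$-net of size at most $(3/r)^d$ for $r\le1$. Dudley's entropy bound (Boucheron et al., 2013, Chapter 13) therefore bounds the expected supremum by a constant times $D_2\tau^{-1/2}\int_0^1\sqrt{d\ln(3/r)}\,dr$. ∎

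### D.2 Steering towards a target

Below, $\operatorname{dist}$ denotes Euclidean distance.

**Lemma D.2.** Run step 3 of Algorithm 1 with any $\mathcal F_\tau$-measurable target $B\in\mathcal D$. For every $\ell\ge1$,
$$\mathbb E\Big\|\sum_{t=\tau+1}^{\tau+\ell}(z_t-B)\Big\|_2\le D_2\sqrt{2\ell}+\ell\,\mathbb E\operatorname{dist}(B,\mathcal C_P)+2\sum_{t=\tau+1}^{\tau+\ell}\mathbb Ee_t.$$

*Proof.* By the choice of $\hat y_t$,
$$G_{t-1}\cdot c(x_t,\hat y_t)\ge\max_{\hat y}G_{t-1}\cdot c(x_t,\hat y)-2e_t\|G_{t-1}\|_2.$$
Taking conditional expectations and using (2), we get
$$\mathbb E[G_{t-1}\cdot(B-z_t)\mid\mathcal F_{t-1}]\le\|G_{t-1}\|_2\big(\operatorname{dist}(B,\mathcal C_P)+2\,\mathbb E[e_t\mid\mathcal F_{t-1}]\big).$$
Let $F(G)=(\|G\|_2^2+s^2)^{1/2}$ with $s=D_2\sqrt{\ell/2}$. Its gradient is $G/F(G)$ and its Hessian is at most $I/s$. Hence
$$\mathbb EF(G_t)\le\mathbb EF(G_{t-1})+\mathbb E\operatorname{dist}(B,\mathcal C_P)+2\,\mathbb Ee_t+\frac{D_2^2}{2s}.$$
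Sum over $t$, and use $F(G_\tau)=s$ and $\|G\|_2\le F(G)$. ∎

*Proof of Lemma 5.1.* By Lemma D.1, $\mathbb E\omega_\tau=O(\tau^{-\alpha})$. Let $C_\tau$ be the point of $\mathcal C_P$ nearest to $B$, so that $\|B-C_\tau\|_2\le\omega_\tau$. The set $\widehat{\mathcal C}_\tau$ contains a point within $\omega_\tau$ of a maximizer of $\Psi$ on $\mathcal C_P$. Two applications of Assumption 3.1 give
$$\Psi(C_\tau)\ge\Psi(B)-O(\omega_\tau)\ge\Psi^\star-O(\omega_\tau).$$
This is the first bound in (6). By Lemma D.2, the left side of the second is $O(\sqrt n+n\,\mathbb E\omega_\tau+n\kappa\tau^{-\alpha})$. This is $O(n\tau^{-\alpha})$, since $n\ge\tau$ and $\alpha\le\frac12$. ∎

### D.3 Proof of Theorem 5.2

For any $C\in\mathcal C_P$, Assumption 3.1 gives
$$\Psi^\star-\Psi(\widehat C_n)\le\Psi^\star-\Psi(C)+L\|\widehat C_n-C\|.\tag{14}$$

*Part 1.* Take $C=C_\tau$. Each of the first $\tau$ rounds contributes at most $D/n$ to the norm. By (6), $R_n\le(1+L)A\tau^{-\alpha}+LD\tau/n$, which has the claimed order.

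*Part 2.* Let $n$ be large, and condition on $U$. Let $i\ge2$ be the last index with $\tau_i<n$, and put $v=\tau_i/n$. We claim that the conditional regret is at most
$$LD\,g(v)+O\big((\ln n)^{-2}\big),\tag{15}$$
uniformly in $U$ and $P$.

Suppose first that $v\le\frac12$. Since $\tau_{i+1}\ge n$, we have $\sigma_i>\ln(n-1)/p$. Hence $\tau_i^{-\alpha}\le\sigma_i^{-2}=O((\ln n)^{-2})$. Apply (14) with $C=C_{\tau_i}$. The rounds up to $\tau_i$ contribute at most $Dv$ to the norm, and (6) bounds the rest. This gives (15).

Suppose next that $v>\frac12$. Then $\sigma_{i-1}=\ln\sigma_i=\Theta(\ln n)$, so $\tau_{i-1}=\Theta((\ln n)^p)$ and $\tau_{i-1}^{-\alpha}=O((\ln n)^{-2})$. Apply (14) with $C=C_{\tau_{i-1}}$. The rounds outside $(\tau_{i-1},\tau_i]$ contribute at most $D(\tau_{i-1}/n+1-v)$, and (6) bounds the rest. This again gives (15).

It remains to average over $U$. The function $g$ is 1-Lipschitz, and $|v-\sigma_i^p/n|\le1/n$. By Lemma A.1(3) and the substitution $u=s^p/n$,
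$$\mathbb E\,g(v)\le\frac1n+\int_1^{n^{1/p}}\frac{g(s^p/n)}{s\Lambda(s)}\,ds=\frac1n+\int_{1/n}^1\frac{g(u)}u\cdot\frac{du}{p\,\Lambda((un)^{1/p})}.$$The range $u\le(\ln n)^{-2}$ contributes at most $(\ln n)^{-2}$. On the remaining range, put $n'=n/(\ln n)^2$. By (1) and Lemma A.1(1),
$$p\,\Lambda\big((un)^{1/p}\big)\ge\ln n'\cdot\Lambda\Big(\frac{\ln n'}p\Big)\ge\ln n'\cdot\Lambda(\ln n)\Big(\frac{\ln((\ln n')/p)}{\ln\ln n}\Big)^2=(1-o(1))\Lambda(n).$$
By (7), this range contributes at most $(\ln2+o(1))/\Lambda(n)$. Finally, $(\ln n)^{-2}=o(1/\Lambda(n))$ by Lemma A.1(1). ∎

## E General metrics and bandits

### E.1 Quasi-concave metrics

*Proof of Theorem 6.1(1).* We use optimistic targets, as Agrawal and Devanur (2014) do for concave objectives. Restart after each round $\tau=1,2,4,\dots$. In step 2 of Algorithm 1, let $B_\tau$ maximize $\Psi$ over the points of $\mathcal D$ within distance
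$$b_\tau=D_2\big(K_0\sqrt d+\sqrt{\ln\tau}\big)/\sqrt\tau$$
of $\widehat{\mathcal C}_\tau$.

Changing one instance changes $\omega_\tau$ by at most $D_2/\tau$. By Lemma D.1 and the bounded differences inequality, $\omega_\tau\le b_\tau$ with probability at least $1-\tau^{-2}$. On this event, $\operatorname{dist}(B_\tau,\mathcal C_P)\le2b_\tau$, and $B_\tau$ lies in the closed convex set $\mathcal K=\{C\in\mathcal D:\Psi(C)\ge\Psi^\star\}$. Therefore
$$\mathbb E\operatorname{dist}(B_\tau,\mathcal K)\le D_2\tau^{-2},\qquad\mathbb E\operatorname{dist}(B_\tau,\mathcal C_P)\le2b_\tau+D_2\tau^{-2}.$$

The phase that starts after round $\tau$ has at most $\tau$ rounds. Lemma D.2 and the convexity of $\mathcal K$ give
$$n\,\mathbb E\operatorname{dist}(\widehat C_n,\mathcal K)\le D_2+\sum_{\tau=2^i<n}\Big(D_2\sqrt{2\tau}+2\tau b_\tau+\frac{2D_2}\tau\Big)=O(\sqrt{n\ln n}).$$
Let $C'$ be the point of $\mathcal K$ nearest to $\widehat C_n$. Applying Assumption 3.1 twice at the feasible point $C(\bar h_n)$, we get
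$$\Psi^\star-\Psi(\widehat C_n)\le\Psi(C')-\Psi(\widehat C_n)\le L\|C'-\widehat C_n\|+2L\|\widehat C_n-C(\bar h_n)\|.$$
Lemma B.1 completes the proof. ∎

### E.2 Metrics that are not quasi-concave

*Proof of Theorem 6.1(2).* The upper bounds follow from Theorem 5.2, so it suffices to find a fork. There are an affine map $q:[0,1]\to\mathcal D$ and a point $s_\circ$ such that the Lipschitz function $f=\Psi\circ q$ has $f(s_\circ)<\min\{f(0),f(1)\}$.

A Lipschitz function of one variable maps the set where its derivative vanishes or does not exist to a null set. We can therefore choose a level $\ell$ strictly between $f(s_\circ)$ and $\min\{f(0),f(1)\}$ such that $f'$ exists and is nonzero on $f^{-1}(\ell)$. Let $s_1<s_\circ<s_2$ be the points of $f^{-1}(\ell)$ nearest to $s_\circ$ on each side. They lie in $(0,1)$, and $f<\ell$ between them. Also $f'(s_1)<0<f'(s_2)$. So for some $b>0$,
$$f(s)\le\ell-b\min\{s-s_1,\ s_2-s\}\qquad(s_1\le s\le s_2).\tag{16}$$

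Put $w=(s_2-s_1)/2$, and fix $0<\epsilon\le\min\{s_1,1-s_2,w/2\}$. The menu is $\big(q(s_1+\epsilon\xi_1),\,q(s_2+\epsilon\xi_2)\big)$, where $\xi_1,\xi_2$ are independent signs. Any further actions duplicate the second one and are identified with it.

Under $P_0$, both signs are uniform. For $\delta\le\frac12$, define $P_{1,\delta}$ by changing $\mathbb E\xi_2$ to $-\delta$, and $P_{2,\delta}$ by changing $\mathbb E\xi_1$ to $\delta$. The divergences from $P_0$ are at most $\delta^2$. Let $\pi_i(h)$ be the probability under $P_0$ that $h$ selects action $i$.

The parameters of the two actions always differ by at least $w$, and each menu keeps at least half of its probability under $P_0$. Under $P_{1,\delta}$, we therefore have $C(h)=q(s)$ with
$$s-s_1\ge\tfrac12w\,\pi_2(h),\qquad s_2-s\ge\epsilon\delta+\tfrac12w\,\pi_1(h).$$
Always selecting the first action attains the value $\ell$. So (16) gives (5), with $\gamma=bw/2$ and $\gamma'=b\epsilon$. The case of $P_{2,\delta}$ is symmetric. ∎

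### E.3 The leading constant

*Proof of Theorem 6.1(3).* Take $\mathcal D=[0,1]^N$ with the maximum norm, and $\Psi(C)=\max_jC_j$. Then $L=D=1$. Fix $\epsilon\in(0,\frac14]$. The menu is determined by $y\in\{1-\epsilon,1\}^N$, and action $j$ yields $y_j$ times the $j$-th unit vector.

Let $P_0$ be uniform. For $\delta\le\epsilon$, let $P_{i,\delta}$ raise the probability of $y_i=1$ to $(1+\delta)/2$. Its divergence from $P_0$ is at most $\delta^2$. Let $\pi_j(h)$ be the probability under $P_0$ that $h$ selects $j$.

Under $P_{i,\delta}$, we have $\Psi^\star=\mathbb Ey_i=\mathbb Ey_j+\epsilon\delta/2$ for $j\ne i$. Both $y_j$ and the likelihood ratio are at least $1-\epsilon$. Hence, for every $j$,
$$\mathbb Ey_j-C_j(h)=\mathbb E\big[y_j\mathbf 1\{\hat y\ne j\}\big]\ge(1-\epsilon)^2(1-\pi_j(h)).$$
Since $1-\pi_j\ge\pi_i$ for $j\ne i$,
$$\Delta\Psi(h)\ge\min\big\{(1-\epsilon)^2(1-\pi_i(h)),\ \epsilon\delta/2+(1-\epsilon)^2\pi_i(h)\big\}.$$
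This gives a fork with $N$ prongs, $\gamma=(1-\epsilon)^2$ and $\gamma'=\epsilon/2$. By Theorem 4.3, the leading constant of every anytime learner is at least $(1-\frac1N)(1-\epsilon)^2\ln2$. Let $N\to\infty$ and $\epsilon\to0$. ∎

### E.4 Mean-variance bandits

*Proof of Theorem 6.2.* The metric is Lipschitz and convex on $[0,1]^2$, so $\Psi^\star$ is attained by a single arm.

For the upper bound, let $\mathrm{Commit}(\tau)$ pull each arm $\lceil\tau^{2/3}\rceil$ times, and afterwards play the arm whose empirical moments have the largest value of $\Psi$. Let $C_\tau$ be the true moment vector of the arm that an uninterrupted run selects. Each moment vector is estimated with expected error $O(\tau^{-1/3})$, which gives the first bound in (6) with $\alpha=\frac13$. The left side of the second is $O(\tau^{2/3}+\sqrt n)=O(n\tau^{-1/3})$. So Theorem 5.2(2) applies.

For the lower bound, we may reveal the rewards of all arms after each round. No estimates are given. Choose $q\in(\frac12,1)$ with $1-q<\rho$. Under $P_0$, the first arm is Bernoulli with mean $q$. All other arms pay the constant $q_0=q-q(1-q)/\rho\in(0,q)$. Every arm then has score $\rho q-q(1-q)$.

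Under $P_{1,\delta}$ and $P_{2,\delta}$, the first arm has mean $q'=q+\delta$ and $q'=q-\delta$, respectively. For small $\delta$, the divergence from $P_0$ is $O(\delta^2)$, and the score of the first arm moves in the same direction as its mean by at least $\rho\delta$.

Let $\pi_1$ be the probability of pulling the first arm, and let $\pi_2=1-\pi_1$. By the law of total variance, under $P_{i,\delta}$,
$$\Delta\Psi(h)\ge\pi_1\pi_2\,(q'-q_0)^2+\rho\,\delta\,(1-\pi_i).$$
For small $\delta$, we have $q'-q_0\ge(q-q_0)/2$. These distributions therefore form a fork, and Theorem 4.3 applies. ∎
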